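# Worst-Case Analysis of the Leakage Queue: Gaussian and Two-Point Extremes for Energy Storage with Self-discharge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leakage queue models an energy store that loses a fraction $\gamma$ of its content in every time slot. We ask which i.i.d. net charge with given mean $\mu$ and variance $\sigma^2$ is worst for it. At infinite capacity, the answer depends on the drift. If $\mu\ge\frac34\sigma\sqrt\gamma$, the largest mean unserved demand per slot is exactly $\frac12(\sqrt{\mu^2+\gamma\sigma^2}-\mu)$, and a two-point distribution attains it. If the drift is negative or slightly positive, we prove a bound that a Gaussian net charge attains in the heavy-traffic limit $\gamma\to0$. In the same limit, we determine the worst case for the remaining drifts to within 6.1%. For finite capacity $C$, we give a Gaussian lower bound on the mean stored energy whenever $C\le\mu/\gamma$. We also find its exact minimum and maximum when both $\mu$ and $\gamma C-\mu$ are at least $\frac34\sigma\sqrt\gamma$.

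## I. Introduction

The designer of an energy storage system may know little more about the net charge, that is, supply minus demand, than its mean and variance. For storage with self-discharge, Raeis, Burchard, and Liebeherr [1] proposed the *leakage queue*, in which a fraction $\gamma$ of the stored energy disappears in each slot. They compared it with a reference system that has no boundaries. The queue is *capacity-dominated* when the mean level of the reference system lies above the capacity $C$, and *leakage-dominated* when it lies below. For a fixed net charge distribution, they proved that the standardized reference system becomes Gaussian as $\gamma\to0$.

This limit is not uniform over distributions with the same two moments, so it does not say whether a Gaussian model errs on the safe side. In this paper we ask: *among all i.i.d. net charges with mean $\mu$ and variance $\sigma^2$, which is worst for the leakage queue?* We find two different answers.

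- **Large drift.** For $C=\infty$ and $\mu\ge\frac34\sigma\sqrt\gamma$, the mean loss (unserved demand) per slot is at most $\frac12(\sqrt{\mu^2+\gamma\sigma^2}-\mu)$. A steady surplus, interrupted by rare deficits that empty the store, attains this value for every $\gamma$.
- **Small or negative drift.** For $C=\infty$, the mean loss obeys a bound given by a truncated normal distribution. In heavy traffic, the Gaussian net charge is worst if the mean of the reference system is at most $1/20$ of its standard deviation.
- **Intermediate drift.** In heavy traffic, no distribution exceeds the larger of these two losses by more than 6.1%. We do not determine the exact worst case in this range.
- **Finite capacity.** The two answers reappear in the two regimes of [1]. Throughout the capacity-dominated regime, the mean stored energy has a Gaussian lower bound, which is tight for small leakage and large capacity. In the leakage-dominated regime, if $\min\{\mu,\gamma C-\mu\}\ge\frac34\sigma\sqrt\gamma$, two-point distributions attain its minimum and maximum.

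The proofs rest on the marginal value of a unit of stored energy. Since leakage only shrinks the difference between two initial charges, this value is a supermultiplicative function of the charge. That property lets us compare all net charge distributions without solving the queue for any of them. Our results concern means rather than underflow probabilities, and they place no restriction on the support of the net charge.

Section II reviews earlier work. Section III describes the model and derives two lemmas. Section IV solves the problem for infinite capacity in the ranges above, and Section V treats finite capacity. Section VI evaluates the bounds, and Section VII concludes.

## II. Related Work

The leakage queue with $C=\infty$ is also known as the reflected AR(1) process. Boxma, Mandjes, and Reed [2] found its transform when the demand is exponential or of phase type. They also proved that its heavy-traffic steady state is a normal variable conditioned to be positive, which is the steady state of the reflected Ornstein–Uhlenbeck process [3]. Later work covers random multipliers [4] and tail asymptotics [5]. These results, like the martingale bound in [1], depend on the distribution beyond two moments or are limit theorems. We know of no earlier sharp two-moment bound for $0<\gamma<1$.

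The two ends of this range are classical. For $\gamma=1$ nothing is stored, and the worst case is Scarf's bound $\frac12(\sqrt{\mu^2+\sigma^2}-\mu)$ [6]. For $\gamma=0$ there is Kingman's bound [7]. Applied to the leakage queue, Kingman's argument of squaring the recursion bounds the product of the mean loss and the mean stored energy by $\sigma^2/2$. For large drift we obtain the optimal value $\sigma^2/4$. Two-point extremality cannot be presumed in a queue: van Leeuwaarden [8] recently disproved a long-standing two-point conjecture for the GI/GI/1 queue.

At zero drift, the stored energy is distributed as the maximum of a martingale. The Dubins–Schwarz inequality [9] bounds its mean by the standard deviation of the reference system. We improve this by a factor that tends to the optimal value $\sqrt{2/\pi}$ as $\gamma\to0$. Gaussian extremality cannot be presumed either, since it fails for the two-sided maximum of weighted Rademacher sums [10].

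Two of our tools adapt known ideas. Lemma 1(i) is an analogue of the "new worse than used" property of geometric sums [11]. Lemma 2 writes a second-order Taylor remainder as a density, as in the zero-bias transformation [12].

## III. A Leakage Queue with Two Known Moments

### A. Dynamics and the dual system

Let $0<\gamma<1$ and $\bar\gamma=1-\gamma$. The net charges $\delta(n)$ are i.i.d. copies of a variable $\delta$ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. The stored energy evolves as
$$B(n)=\min\{[\bar\gamma B(n-1)+\delta(n)]^+,\,C\},\qquad 0<C\le\infty .$$
We use the following facts from [1].

- There is a unique steady state $B$, and it has finite mean. For $C=\infty$,
$$B=_{\mathcal D}\sup_{n\ge0}\sum_{j=0}^{n-1}\bar\gamma^j\delta(j).\tag{1}$$
- The *reference system* follows $B^r(n)=\bar\gamma B^r(n-1)+\delta(n)$. Its steady state has mean $\mu/\gamma$ and variance $\sigma^2/(1-\bar\gamma^2)$.
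- For $C<\infty$, the process $C-B(n)$ is a leakage queue with capacity $C$ and net charge $\gamma C-\delta(n)$. In this *dual system*, underflow and overflow are exchanged.

With $\delta$ independent of $B$, the steady-state *loss* is $l_u=[-\bar\gamma B-\delta]^+$ and the *waste* is $l_o=[\bar\gamma B+\delta-C]^+$. We write $L$ for the mean loss of the queue with $C=\infty$. Taking expectations in the recursion gives
$$\mathrm E[B]=\frac{\mu+L}{\gamma}\qquad(C=\infty).\tag{2}$$

### B. The value of stored energy

For $x\ge0$, let $T_x$ be the first slot $n\ge1$ in which the reference system started at $x$ is negative. Define
$$v(x)=\mathrm E\big[\bar\gamma^{T_x}\big],\qquad\text{with }\bar\gamma^\infty=0 .$$
An extra unit of charge decays until the first underflow and is then used, so $v$ is the marginal value of stored energy.

**Lemma 1.** *There is a random variable $W\ge0$ with $\Pr(W>x)=v(x)$ for $x\ge0$. Moreover:*

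*(i) $v(x+y)\ge v(x)v(y)$ for all $x,y\ge0$.*

*(ii) The concave function $J(x)=\mathrm E[\min\{x,W\}]$, $x\in\mathbb R$, satisfies*
$$\mathrm E[J(\bar\gamma x+\delta)]=J(x)-L\qquad\text{for }x\ge0.\tag{3}$$

*Proof.* We have $v(x)=\gamma\sum_{n\ge1}\bar\gamma^n\Pr(T_x\le n)$. The event $\{T_x\le n\}$ says that $x<\max_{1\le m\le n}\{-\sum_{j=1}^m\bar\gamma^{-j}\delta(j)\}$. Hence $v$ is nonincreasing and right-continuous, is at most $1$, and tends to $0$. This gives $W$.

At time $T_x$, the reference system started at $x+y$ holds less than $\bar\gamma^{T_x}y\le y$. From then on it stays below a reference system restarted at $y$. Thus $T_{x+y}\le T_x+T'_y$, where $T_y'$ is an independent copy of $T_y$. This proves (i).

Set $v=1$ on $(-\infty,0)$, so that $J(x)=\int_0^xv$ for all real $x$. Conditioning on the first slot gives $v(x)=\bar\gamma\,\mathrm E[v(\bar\gamma x+\delta)]$ for $x\ge0$. By integration, $\mathrm E[J(\bar\gamma x+\delta)]-J(x)$ is constant on $[0,\infty)$. To find the constant, average over the steady state of the queue with $C=\infty$, and use $J(z)=J([z]^+)-[-z]^+$. The result is $-L$. ∎

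Part (i) can be restated as
$$\Pr(x<W\le x+y)\le v(x)\Pr(W\le y),\qquad x,y\ge0.\tag{4}$$

For $a\ne0$, let $U_a$ have the triangular density $u_a(r)=2|a-r|/a^2$ for $r$ between $0$ and $a$. Set $U_0=0$. All these variables are taken to be independent of $W$. The next lemma turns Eq. (3) into an inequality in which $\mu$ and $\sigma^2$ appear explicitly.

**Lemma 2.** *Fix $c\in\mathbb R$ and let $\tau^2=\sigma^2+(\mu-c)^2$. There is a mixture $U$ of the variables $U_a$, $a\neq 0$, such that the density $g$ of $W+U$ satisfies*
$$\frac{\tau^2}{2}\,g(z)\ \ge\ L-\Big(\frac{\gamma}{\bar\gamma}(z-c)-\mu\Big)v(z)\qquad\text{for almost all }z\ge0,\tag{5}$$
$$\int_0^yg(z)\,dz\ \le\ \Pr(W\le y)\qquad\text{for all }y\ge0.\tag{6}$$

*Proof.* Let $U$ have density $\tau^{-2}\,\mathrm E[(c-\delta)^2u_{c-\delta}(r)]$. For $w\ne z$,
$$\min\{z,w\}-a\,\mathbf 1_{w>z}-\min\{z-a,w\}=\tfrac12a^2u_a(z-w).$$
Substituting $w=W$ and $a=c-\delta$ and taking expectations, we get for almost all $z$
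$$\tfrac12\tau^2g(z)=J(z)+(\mu-c)v(z)-\mathrm E[J(z-c+\delta)].$$
The function $x\mapsto\mathrm E[J(\bar\gamma x+\delta)]+L$ is concave on $\mathbb R$, and by Eq. (3) it equals $J$ on $[0,\infty)$. For $z\ge0$, it is therefore at most $J(z)+v(z)(x-z)$ for every real $x$. The choice $x=(z-c)/\bar\gamma$ gives Eq. (5).

For every real $r$ we have $\Pr(0<W+r\le y)\le\Pr(W\le y)$. This is clear for $r\ge0$ and follows from Eq. (4) for $r<0$. Averaging over $r=U$ gives Eq. (6). ∎

Eqs. (4) and (6), and the form of $U$, are preserved when $W$ and $U$ are divided by the same positive number.

## IV. Worst-Case Bounds

Throughout this section $C=\infty$. We write $\varphi$ and $\Phi$ for the standard normal density and CDF, and $R=(1-\Phi)/\varphi$ for Mills' ratio.

### A. Gaussian analysis

**Theorem 1.** *Let $s=\sqrt{(\sigma^2+\mu^2)/(2\gamma\bar\gamma)}$ and $b=\mu/(\gamma s)$. For every i.i.d. net charge with mean $\mu$ and variance $\sigma^2$,*
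$$L\le\gamma s\,\frac{\varphi(b)}{\Phi(b)}\qquad\text{if }b\le\tfrac1{20},\tag{7}$$
$$L\le\frac{\gamma s}{2b+R(b)}\qquad\text{if }b\ge0.\tag{8}$$

By Eq. (2), the first bound says that $\mathrm E[B]\le\mathrm E[N\mid N>0]$, where $N$ is normal with mean $\mu/\gamma$ and variance $s^2$. Thus the heavy-traffic limit of [2], with this choice of variance, is a bound for every $\gamma$ and every distribution. At zero drift it reads
$$\mathrm E\Big[\sup_{n\ge0}\sum_{j<n}\bar\gamma^j\delta(j)\Big]\le\frac{\sigma}{\sqrt{\pi\gamma\bar\gamma}} .$$

*Proof.* Apply Lemma 2 with $c=0$. Divide $W$ and $U$ by $\bar\gamma s$, keeping the names $v$ and $g$. With $\ell=L/(\gamma s)$, Eq. (5) becomes
$$g(y)\ge\ell-(y-b)v(y).\tag{9}$$
Define
$$H(y)=\int_0^y\big(\ell-(z-b)v(z)\big)dz,\qquad\Delta(y)=1-v(y)-H(y),\qquad k(y)=(y-b)\varphi(y-b).$$
By Eqs. (6) and (9), $\Delta\ge0$. The derivative of $\varphi(y-b)(1-H(y))$ is $-\ell\varphi(y-b)-k(y)\Delta(y)$. Since $H$ grows at most quadratically, integration gives
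$$\varphi(y-b)\big(1-H(y)\big)=\ell\big(1-\Phi(y-b)\big)+\int_y^\infty k(z)\Delta(z)\,dz.\tag{10}$$

If $b\le0$, take $y=0$. The integral is nonnegative, so $\varphi(b)\ge\ell\,\Phi(b)$, which is Eq. (7).

If $b\ge0$, take $y=2b$. The integral is again nonnegative, so $1-H(2b)\ge\ell R(b)$. Because $v$ is nonincreasing, $H(2b)\ge2b\ell$. This proves Eq. (8).

It remains to prove Eq. (7) for $0<b\le\frac1{20}$. Suppose that $\ell>\varphi(b)/\Phi(b)$. This ratio decreases in $b$, so $\ell>0.76$. Let
$$h(r)=\mathrm E\big[\varphi(W+r-b)\,\mathbf 1_{W+r\ge0}\big].$$
We show that $h(r)\le h(0)$ for almost all $r$.

*Shifts to the right.* For $r\ge0$ we have $h'(r)=-\mathrm E[k(W+r)]$, which is nonpositive when $r\ge b$. For $0\le r\le b$, consider
$$\chi(w)=\mathbf 1_{w\le3/2}-\tfrac32\ell+\int_0^{\min\{w,3/2\}}(y-b)\,dy .$$
Then $\mathrm E[\chi(W)]=\Delta(\frac32)\ge0$. Also $\chi(w)\le w^2/2-0.14$ for $w\le\frac32$, and $\chi(w)<0$ for $w>\frac32$. We claim that $k(w+r)\ge0.15\,\chi(w)$ for all $w\ge0$. Write $k(w+r)=x\varphi(x)$ with $x\in[w-b,w]$.

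- If $w\le b$, then $x\varphi(x)\ge-0.02$ and $\chi(w)\le-0.138$.
- If $b<w\le\frac12$ or $w>\frac32$, then $x\varphi(x)\ge0>\chi(w)$.
- If $\frac12<w\le\frac32$, then $x\in[0.45,1.5]$, so $x\varphi(x)>0.16$, while $\chi(w)<1$.

The claim follows. Hence $h'\le0$ on $[0,\infty)$.

*Shifts to the left.* Let $r>0$ not be an atom of $W$. From $\varphi(w-b)=\int_w^\infty k$ we obtain
$$h(-r)-h(0)=\int_0^\infty k(y)\big(v(y)-v(y+r)\big)dy-\big(1-v(r)\big)\varphi(b).$$
The integrand is nonpositive for $y<b$. For $y>b$, Eq. (4) bounds it by $k(y)v(b)(1-v(r))$. Therefore
$$h(-r)-h(0)\le\big(1-v(r)\big)\big(v(b)\varphi(0)-\varphi(b)\big).$$
The right side is nonpositive, because $v(b)\le1-H(b)\le1-b\ell\le1-b^2/2\le e^{-b^2/2}$.

Averaging over $r=U$ and using Eq. (9), we conclude that
$$\ell\,\Phi(b)-\int_0^\infty kv\ \le\ \int_0^\infty\varphi(y-b)g(y)\,dy\ =\ \mathrm E[h(U)]\ \le\ h(0)\ =\ \varphi(b)-\int_0^\infty kv .$$
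This contradicts $\ell>\varphi(b)/\Phi(b)$. ∎

### B. Two-point analysis

For $\mu\ge0$, define
$$L^*=L^*(\mu)=\frac{\sqrt{\mu^2+\gamma\sigma^2}-\mu}{2},\qquad m^*=\frac{\mu+L^*}{\gamma},\qquad d=\mu+2L^*,\qquad A=2(m^*+L^*).$$
These quantities satisfy
$$4m^*L^*=\sigma^2,\qquad\sigma^2+(d-\mu)^2=2AL^*,\qquad\bar\gamma m^*+d=A/2.\tag{11}$$

**Theorem 2.** *If $\mu\ge\frac34\sigma\sqrt\gamma$, then every i.i.d. net charge with mean $\mu$ and variance $\sigma^2$ satisfies*
$$L\le\frac{\sqrt{\mu^2+\gamma\sigma^2}-\mu}{2}.$$
*For every $\mu\ge0$, the net charge that equals $d-A$ with probability $p=2L^*/A$, and $d$ otherwise, has these moments and has $L=L^*$.*

In this range, optimal two-moment protection is given by Scarf's formula with the variance multiplied by $\gamma$.

*Proof.* The two-point distribution has mean $d-pA=\mu$, and $\mathrm E[(\delta-d)^2]=2AL^*$. By Eq. (11), its variance is $\sigma^2$. A queue that starts empty stays in $[0,d/\gamma]$. Since $d/\gamma\le2m^*\le A$, each slot with net charge $d-A$ empties it. Hence $\mathrm E[B]=(1-p)(\bar\gamma\mathrm E[B]+d)$. As $1-p=2m^*/A$, Eq. (11) shows that the solution is $\mathrm E[B]=m^*$. By Eq. (2), $L=L^*$.

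Now let $\mu\ge\frac34\sigma\sqrt\gamma$, which is equivalent to $L^*\le\mu/3$. Suppose that some net charge has $L>L^*$. Apply Lemma 2 with $c=d$, and divide $W$ and $U$ by $A$. By Eq. (11), Eq. (5) implies
$$g(y)>\Pr(W\le y)+t\,\big(\tfrac12-y\big)\Pr(W>y),\qquad t=\frac{\gamma A}{\bar\gamma L^*}\ge\frac{2(\mu+L^*)}{L^*}\ge8.\tag{12}$$
We integrate Eq. (12) over $[0,1]$, $[\frac14,\frac34]$, and $[0,\frac12]$. In each case the coefficient of $t$ is nonnegative, because $\Pr(W>y)$ is nonincreasing. We may therefore replace $t$ by $8$.

Let $\omega(w)=w(3-4w)$ and $\kappa=\mathbf 1_{[0,1]}+\mathbf 1_{[1/4,3/4]}$. The sum of the first two integrals gives
$$\mathrm E[\kappa(W+U)]>\mathrm E[\eta(W)],\qquad\eta(w)=\begin{cases}\frac32+\omega(w),&0\le w\le\frac14,\\ 1+2\omega(w),&\frac14\le w\le\frac34,\\ 1+\omega(w),&\frac34\le w\le1,\\ 0,&w\ge1.\end{cases}\tag{13}$$
The third integral, combined with Eq. (6), gives
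$$\mathrm E[\psi(W)]>0,\qquad\psi(w)=\begin{cases}\frac12-\omega(w),&0\le w\le\frac12,\\-1,&w>\frac12.\end{cases}\tag{14}$$
Since $\psi\le\frac12$ on $[0,\frac12]$, Eq. (14) implies $v(\frac12)<\frac13$. We will contradict Eq. (13) by showing that
$$\mathrm E[\kappa(W+U_a)]\le\mathrm E[\eta(W)]\qquad\text{for every real }a.\tag{15}$$

*The case $a\ge0$.* Put $F(w)=\mathrm E[\kappa(w+U_a)]-\eta(w)$ and $\theta=3-2\,\mathrm E[\kappa(U_a)]$. For $a>0$, the density $u_a$ is convex on $[0,\infty)$. Its average over $[\frac14,\frac34]$ is thus at most its average over $[0,1]$, and so $\theta\ge0$. Direct computation gives $\theta=1$ for $0\le a\le\frac14$, and $\theta\ge\frac12$ for $a\le\frac12$. By Eq. (14), it suffices to prove
$$F(w)+\theta\psi(w)\le0\qquad\text{for all }w\ge0.$$

1. For $0\le w\le\frac14$, the left side is at most
$$\Pr(U_a\le1)+\Pr\big(\tfrac14-w\le U_a\le\tfrac34-w\big)-\tfrac32-\omega(w)+\theta\big(\tfrac12-\omega(w)\big).$$
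This expression is convex on $[0,\frac14]$. Indeed, $\omega$ is concave, and for $a>0$ the second term has the nondecreasing derivative $u_a(\frac14-w)-u_a(\frac34-w)$. For $a=0$, that term is zero except at the right endpoint. The expression vanishes at $w=0$ by the choice of $\theta$. It is nonpositive at $w=\frac14$, where $\omega=\frac12$. Hence it is nonpositive throughout.

2. For $\frac14\le w\le\frac12$, we have $\omega(w)\ge\frac12$. Then $\eta(w)\ge2\ge\kappa$ and $\psi(w)\le0$.

3. For $w>\frac12$, we need $F(w)\le\theta$. If $w>1$, then $F(w)=0$. Otherwise, set $x=\frac34-w$ if $w\le\frac34$, and $x=1-w$ if $w>\frac34$. Then $0\le x<\frac14$. In the first case $2\omega(w)=8wx\ge4x$, and in the second $1+\omega(w)=(1+4w)x\ge4x$. In both cases,
$$F(w)\le\Pr(U_a\le x)-4x .$$
For $a\le\frac14$, this is at most $1=\theta$. For $\frac14\le a\le\frac12$, it is at most $(8x-16x^2)-4x\le\frac14\le\theta$. For $a\ge\frac12$, it is nonpositive because $u_a\le4$.

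*The case $a<0$.* Let $r>0$ not be an atom of $W$. By Eq. (4),
$$\begin{aligned}\mathrm E[\kappa(W-r)]-\mathrm E[\kappa(W)]&\le\Pr(1<W\le1+r)+\Pr\big(\tfrac34<W\le\tfrac34+r\big)-\Pr(W\le r)\\&\le\big(v(1)+v(\tfrac34)-1\big)\Pr(W\le r)\ \le\ 0,\end{aligned}$$
where the last step uses $v(\frac12)<\frac13$. Averaging over $r=-U_a$ reduces Eq. (15) to the case $a=0$.

Since $U$ is a mixture of the $U_a$, Eq. (15) contradicts Eq. (13). ∎

### C. The worst case in heavy traffic

By a choice of energy unit, we may assume that the reference system has variance $1$. Denote its mean by $\beta$, so that $\mu=\gamma\beta$ and $\sigma^2=1-\bar\gamma^2$. Let $\Lambda_\gamma(\beta)$ be the supremum of $L/\gamma$ over all distributions with these moments, and set
$$\lambda_G(\beta)=\frac{\varphi(\beta)}{\Phi(\beta)},\qquad\lambda_T(\beta)=\frac{\sqrt{\beta^2+2}-\beta}{2}.$$

**Theorem 3.** *Fix $\beta\in\mathbb R$ and let $\gamma\to0$.*

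*(i) For a Gaussian net charge, $L/\gamma\to\lambda_G(\beta)$.*

*(ii) If $\beta\le\frac1{20}$, then $\Lambda_\gamma(\beta)\to\lambda_G(\beta)$. If $\beta\ge\frac34\sqrt2$, then $\Lambda_\gamma(\beta)\to\lambda_T(\beta)$.*

*(iii) For every $\beta\ge0$, all limit points of $\Lambda_\gamma(\beta)$ lie between $\max\{\lambda_G,\lambda_T\}$ and $1.061\max\{\lambda_G,\lambda_T\}$.*

Part (i) is the limit of [2] at the level of means. We include a short proof, which is used again in Section V.

*Proof.* (i) Let $Y$ be a standard Brownian motion and
$$X(t)=\int_0^te^{-u}\big(\beta\,du+\sqrt2\,dY(u)\big).$$
This process is continuous on $[0,\infty]$, $\sup|X|$ is integrable, and $X(\infty)$ is normal with mean $\beta$ and variance $1$. Put $\varepsilon=-\log\bar\gamma$. The increments $X((j+1)\varepsilon)-X(j\varepsilon)$ are independent and distributed as $\bar\gamma^j\delta(j)$. By Eq. (1) and dominated convergence,
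$$\mathrm E[B]=\mathrm E\big[\sup\nolimits_jX(j\varepsilon)\big]\to\mathrm E\big[\sup\nolimits_tX(t)\big].$$
After $X$ first hits a level $x>0$, its increments form a scaled independent copy of $X$. Therefore
$$\Pr(X(\infty)>x)=\Pr(X\text{ hits }x)\,\Pr(X(\infty)>0).$$
So $\sup X$ is distributed as $X(\infty)$ conditioned to be positive, and has mean $\beta+\lambda_G(\beta)$. Now apply Eq. (2).

(ii) In Theorem 1 we have $s\ge1$, $s\to1$, and $b=\beta/s$. The first claim follows from Eq. (7) and part (i). The second follows from Theorem 2, whose hypothesis becomes $\beta\ge\frac34\sqrt{2-\gamma}$, and from $L^*/\gamma\to\lambda_T(\beta)$.

(iii) The lower bound follows from part (i) and the two-point distribution. By Eq. (8), the limit points are at most $1/Q$, where $Q=2\beta+R(\beta)$. Put $Q_G=1/\lambda_G$ and $Q_T=1/\lambda_T=\beta+\sqrt{\beta^2+2}$. The function
$$\frac{Q_G-Q}{\beta}=2\int_0^1\big(e^{\beta^2(1-u^2)/2}-1\big)du$$
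increases in $\beta$, while $Q/\beta$ decreases. Hence $Q_G/Q$ increases.

Next, $Q'=1+\beta R>0$ and $(Q_T-Q)'=\beta\big((\beta^2+2)^{-1/2}-R\big)\le0$. The last inequality follows from Birnbaum's bound $R(\beta)\ge2/(\beta+\sqrt{\beta^2+4})$ [13]. Hence $Q_T/Q$ decreases as long as it exceeds $1$, and cannot exceed $1$ again afterwards.

At $\beta=0.55$, we have $Q=1.9490$, $Q_G=2.0669$, and $Q_T=2.0674$ to four decimals. Thus $Q_G/Q<1.061$ for $\beta\le0.55$, and $Q_T/Q<1.061$ for $\beta\ge0.55$. ∎

## V. The Two Regimes at Finite Capacity

We now let $C<\infty$ and write $\mu'=\gamma C-\mu$ for the drift of the dual system. The capacity-dominated regime corresponds to $\mu'<0$, and the leakage-dominated regime to $\mu'>0$. The dual system therefore carries the two worst cases of Section IV to the two regimes.

**Theorem 4.** *Consider a leakage queue of finite capacity $C$ whose i.i.d. net charge has mean $\mu$ and variance $\sigma^2$.*

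*(i) If $C\le\mathrm E[B^r]$, then*
$$\mathrm E[B]\ge\mathrm E[N\mid N<C],$$
*where $N$ is normal with mean $\mu/\gamma$ and variance $(\sigma^2+\mu'^2)/(2\gamma\bar\gamma)$. For a Gaussian net charge with $\mathrm{Var}[B^r]=1$ and $\mathrm E[B^r]-C$ fixed, the difference of the two sides vanishes as $\gamma\to0$ and $C\to\infty$.*

*(ii) If $\min\{\mu,\mu'\}\ge\frac34\sigma\sqrt\gamma$, then*
$$-\frac{L^*(\mu')}{\gamma}\ \le\ \mathrm E[B]-\mathrm E[B^r]\ \le\ \frac{L^*(\mu)}{\gamma},$$
*and each bound is attained by a two-point distribution.*

*(iii) Under the hypothesis of (ii), let $\rho=L^*(\mu)/\mu$ and $\rho'=L^*(\mu')/\mu'$. The supremum of $\mathrm E[l_u]$ over all distributions with the given moments lies between*
$$L^*(\mu)\qquad\text{and}\qquad L^*(\mu)\,\frac{1+\rho'}{1-\rho\rho'}.$$
*The same holds for $\mathrm E[l_o]$ with $\mu,\rho$ and $\mu',\rho'$ exchanged.*

*Proof.* Let $B_\infty$ and $B'_\infty$ be the infinite-capacity queues with net charges $\delta$ and $\gamma C-\delta$, and let $L$ and $L'$ be their mean losses. Removing the capacity can only raise the stored energy. Applying this to the original and the dual system, and using Eq. (2), gives
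$$\mathrm E[B]\le\frac{\mu+L}{\gamma},\qquad C-\mathrm E[B]\le\frac{\mu'+L'}{\gamma}.\tag{16}$$

(i) Since $\mu'\le0$, Eq. (7) applies to $L'$. The second inequality in Eq. (16) then gives the bound.

For tightness, drive stationary versions of both queues with the same input, and let $D(n)=B'_\infty(n)-(C-B(n))\ge0$. Then $D(n)\le\max\{\bar\gamma D(n-1),[B'_\infty(n)-C]^+\}$, and so
$$D(0)\le\sup_{j\ge0}\bar\gamma^j[B'_\infty(-j)-C]^+ .$$
Use the process $X$ from Theorem 3 with $\beta=C-\mathrm E[B^r]$, running backward in time. This represents $\bar\gamma^jB'_\infty(-j)$ as $\sup_{i\ge j}\,(X(i\varepsilon)-X(j\varepsilon))$. Hence
$$\mathrm E[D(0)]\le\mathrm E\Big[\sup_{u\ge t\ge0}\big[X(u)-X(t)-Ce^{-t}\big]^+\Big].$$
The right side does not depend on $\gamma$. It tends to $0$ as $C\to\infty$ by dominated convergence, because $X$ is bounded and convergent along each path. Theorem 3(i) completes the argument.

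(ii) The bounds follow from Eq. (16) and Theorem 2. For the two-point distribution of Theorem 2, we have $d=\mu+2L^*(\mu)\le\mu+\frac12\sigma\sqrt\gamma\le\gamma C$. This queue never overflows, so it attains the upper bound, and its mean loss is $L^*(\mu)$. Using the same construction in the dual system attains the lower bound.

(iii) The lower bound was just shown. For the upper bound, let $Z=\bar\gamma B+\delta$. By concavity of $J$,
$$J(Z)\le J(\min\{[Z]^+,C\})-l_u+v(C)\,l_o .$$
Taking expectations and using Eq. (3) gives $\mathrm E[l_u]\le L+v(C)\,\mathrm E[l_o]$. Eq. (3) at $x=C$, together with Jensen's inequality, gives
$$J(C)-L\le J(C-\mu')\le J(C)-v(C)\mu' .$$
So $v(C)\le L/\mu'$. With Theorem 2, and the same argument for the dual system, we obtain
$$\frac{\mathrm E[l_u]}{\mu}\le\rho\Big(1+\frac{\mathrm E[l_o]}{\mu'}\Big),\qquad\frac{\mathrm E[l_o]}{\mu'}\le\rho'\Big(1+\frac{\mathrm E[l_u]}{\mu}\Big).$$
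Since $\rho,\rho'\le\frac13$, substituting one inequality into the other proves the claim. ∎

## VI. Evaluation of the Bounds

We evaluate the formulas for the moments used in [1]: hourly slots, $\mu=0.2$ kWh, and $\sigma=1$ kWh. Both rows of the table satisfy the hypothesis of Theorem 4(ii). The last column is the Gaussian heavy-traffic approximation $\gamma\sqrt{\mathrm{Var}[B^r]}\,\lambda_G(\beta)$ for infinite capacity.

| $\gamma$ | $C$ (kWh) | $\mathrm E[B^r]$ (kWh) | Minimum and maximum of $\mathrm E[B]$ (kWh) | Worst mean loss per slot (Wh) | Gaussian approximation (Wh) |
|---|---|---|---|---|---|
| 0.0093 | 40 | 21.51 | 20.15 and 22.69 | between 11.0 and 11.9 | 0.4 |
| 0.0285 | 20 | 7.02 | 6.37 and 8.10 | between 30.8 and 32.7 | 12.6 |

In the first row, the reference system predicts the mean stored energy to within 7% for every distribution. The loss is far more sensitive: its worst case is about thirty times the Gaussian approximation. The two-point distribution of Theorem 2 has a deficit of about 45 kWh once in about 2000 slots, so a known bound on the demand could rule it out.

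For a capacity-dominated example, take $\gamma=0.0093$ and $C=10$ kWh. Theorem 4(i) guarantees $\mathrm E[B]\ge6.8$ kWh for every distribution with these moments.

## VII. Conclusions

We studied the worst i.i.d. net charge with a given mean and variance for the leakage queue. At infinite capacity, a two-point distribution is exactly worst when $\mu\ge\frac34\sigma\sqrt\gamma$. In heavy traffic, the Gaussian distribution is worst when the standardized drift $\beta$ is at most $1/20$. Through the dual system, these results bound the mean stored energy in both regimes of a finite-capacity queue.

The exact heavy-traffic worst case remains open for $\frac1{20}<\beta<\frac34\sqrt2$, where we have it only to within 6.1%. The curves $\lambda_G$ and $\lambda_T$ cross near $\beta=0.55$. We conjecture that $\Lambda_\gamma(\beta)\to\max\{\lambda_G(\beta),\lambda_T(\beta)\}$ for all $\beta\ge0$, so that the worst case switches abruptly at the crossing. Extensions to bounded or correlated net charges would also be of practical use.
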